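# Counting the Component Classifiers of an Online Ensemble: A Tight Law Relating Size, Class Labels and Prediction Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ensembles classify a data stream by a weighted vote of component classifiers. Their accuracy is believed to depend on the number $n$ of components and the number $m$ of class labels, but the form of this dependence has been unknown. We determine it in the worst case, up to absolute constants. Suppose the components come from a pool of Littlestone dimension $d\ge2$ that contains a perfect classifier. For every $n\ge3$, the optimal expected number of mistakes is
$$\Theta\left(d\left(\frac{\log m}{\log n}+\sqrt{\log m}\right)\right).$$
Additional classifiers therefore give diminishing returns, and the ideal ensemble size is $\exp(\Theta(\sqrt{\log m}))$. The upper bound extends to noisy streams and does not depend on the length of the stream or the size of the pool. Deterministic ensembles behave differently. They need $\Theta(m2^d)$ components to have a mistake bound independent of the pool size, and their optimal bound at unlimited size is $\Theta(d\log m/\log\log m)$.

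## 1 Introduction

Data streams are often too long and too complex for one classifier to handle well. A standard remedy is to keep several component classifiers, revise them as labels arrive, and predict by a weighted vote. Each component costs memory and time, so a designer needs to know what another component will buy.

Several answers have been proposed. Oshiro et al. observed that random forests stop improving beyond a certain size [1]. Hernández-Lobato et al. estimated when a finite vote agrees with its infinite limit [2]. Bonab and Can argued that an online ensemble should have as many components as there are class labels [3]. Bektas and Can derived a size from the probability that the votes are linearly independent [4]. They found diminishing returns in experiments, but their predicted size matched only one dataset, and the relation between size and accuracy remained open.

We study this relation in the mistake-bound model, optimizing over all ways of choosing and weighting the components. Define
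$$\varphi(n,m)=\frac{\ln m}{\ln n}+\sqrt{\ln m}.$$
For pools of Littlestone dimension $d\ge2$, this study makes three contributions.

1. We construct an ensemble of $n\ge3$ equally weighted components that makes $O(d\varphi(n,m))$ expected mistakes. On noisy streams, the bound holds with an added $(1+\varepsilon)$ times the mistakes of the best classifier in the pool, for any fixed $\varepsilon>0$ (Theorem 4).
2. We prove a matching lower bound for every weighted vote (Theorem 6). The term $\sqrt{\ln m}$ is a cost of voting itself, which no ensemble size removes.
3. For deterministic ensembles, we determine the critical size $\Theta(m2^d)$ and the limiting mistake bound $\Theta(d\ln m/\ln\ln m)$ (Theorems 5 and 7).

Section 2 presents earlier work and the model. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 Related Works

In the geometric framework of Wu and Crestani [5], used in [3, 4], each vote is a vector in $\mathbb R^m$ and the ensemble forms a weighted sum of these vectors. We consider the usual weighted plurality rule, in which each component votes for one label and the weights are nonnegative.

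For unrestricted deterministic predictors, the optimal mistake bound is the Littlestone dimension $d$, whatever the number of labels [6, 7]. The closest work on ensembles is by Hanneke, Livni and Moran [8]. For two labels, they obtain $O(d)$ mistakes with a deterministic majority vote whose size is proportional to the dual VC dimension. Applied to the loss class, whose dimension is $O(d\log m)$ [9], their method gives $O(d\log m)$ mistakes with a sufficiently large vote. Chase and Mehalel show that one randomly chosen classifier achieves $O(d\log T)$ mistakes on binary streams of length $T$ [10].

In batch learning with two labels, a majority of three classifiers is optimal [11, 12]. With many labels, Daniely and Shalev-Shwartz show that a single classifier from the pool can be far from optimal [13]. Asilis, Høgsgaard and Velegkas show that with infinitely many labels, aggregating finitely many proper learners can fail altogether [14]. To our knowledge, no earlier result gives the trade-off between $n$ and $m$, or a general $o(d\log m)$ mistake bound for voting.

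**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $X$, $Y$ | Instance set and label set, with $m\ge2$ labels |
| $H\subseteq Y^X$ | Pool of available classifiers |
| $n$ | Number of components |
| $U_{x,y}$ | $\{h\in U:h(x)=y\}$, for $U\subseteq H$ |
| $\dim U$ | Littlestone dimension of $U$ |
| $\mathrm{OPT}$ | Fewest mistakes of any $h\in H$ on the stream |
| $[s]$ | $\{1,\dots,s\}$ |

A stream $(x_1,y_1),\dots,(x_T,y_T)$ is fixed but unknown. Before seeing $x_t$, an algorithm uses the earlier examples to choose $C_1,\dots,C_n\in H$ and weights $W_i\ge0$ with sum 1. The choice may be random, may repeat classifiers, and may change in every round. The ensemble predicts a label $y$ maximizing $\sum_{i:C_i(x_t)=y}W_i$, with ties broken uniformly at random. Then $y_t$ is revealed. We say that the ensemble *fails* unless $y_t$ is the unique maximizer. Every mistake is a failure.

A stream is *realizable* if $\mathrm{OPT}=0$. Let $M(n,m,d)$ be the infimum of the numbers $b$ such that every pool of dimension at most $d$ has an algorithm making at most $b$ expected mistakes on all realizable streams.

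The dimension is defined recursively. The empty set has dimension $-1$, and nonempty sets have dimension at least 0. For $r\ge0$, we have $\dim U\ge r+1$ when some $x$ and some $y\ne y'$ satisfy $\dim U_{x,y}\ge r$ and $\dim U_{x,y'}\ge r$. We use three standard facts [6, 7].

- The dimension is monotone, and $\dim U\le\log_2|U|$ for nonempty $U$.
- If $0\le\dim U<\infty$, then for each $x$ at most one label $y$ has $\dim U_{x,y}=\dim U$.
- If some deterministic predictor makes at most $r$ mistakes on every stream realizable by $U$, then $\dim U\le r$.

## 3 A Basis for Relating Ensemble Size to Accuracy

A vote can fail in two ways:

- The true label is so rare that too few components propose it.
- The true label is proposed, but more components agree on a wrong label.

Theorem 1 controls the first event, and Theorem 2 controls the second. The pool is finite until the last step of the proof of Theorem 4.

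*Definition:* A *cost* assigns $\kappa(U)\ge1$ to each nonempty $U\subseteq H$, with $\kappa(\emptyset)=0$. A *cover* of $u:H\to[0,\infty)$ is a choice of coefficients $c(U)\ge0$ on nonempty sets such that $\sum_{U\ni h}c(U)\ge u(h)$ for all $h$. Put
$$\|u\|_\kappa=\min_{c\text{ covers }u}\ \sum_U c(U)\kappa(U).$$
This quantity is monotone, positively homogeneous and subadditive. It satisfies $\|u\|_\kappa\ge\max_h u(h)$ and $\|\mathbf 1_U\|_\kappa\le\kappa(U)$.

A *test* is a set $B=\{h\in H:h(x)\in Y'\}$, where $x\in X$ and $Y'\subseteq Y$. Its complement $B^c$ is also a test.

***Theorem 1:*** There are a monotone function $G$ on the nonempty subsets of $H$, and a distribution $Q_U$ on each such subset $U$, with the following properties. First,
$$0\le G(U)\le2\dim(U)\ln(2m).$$
Second, for every test $B$ that meets $U$, with $q=Q_U(B)$,
$$G(U)-G(U\cap B)\ \ge\ \max\left\{\frac{(1-q)^2}{4},\ \ln\frac1{q+1/(2m)}\right\}.\tag{1}$$

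*Proof:* For $j\ge1$, let $\lambda_j=2^jm^2$ and $\epsilon_j=m/\lambda_j=2^{-j}/m$. Write $\|\cdot\|_j$ for the covering quantity with cost $\lambda_j^{\dim U}$.

An instance $x$ splits any set $A$ into at most $m$ nonempty pieces $A_{x,y}$, of which at most one keeps the dimension of $A$. The pieces therefore cost at most $(1+\epsilon_j)\lambda_j^{\dim A}$ in total. Splitting every set in an optimal cover of $w\ge0$ gives, for every test $B$,
$$\|w\mathbf 1_B\|_j+\|w\mathbf 1_{B^c}\|_j\le(1+\epsilon_j)\|w\|_j.\tag{2}$$

*The function $G$.* Let $K$ consist of all sequences $u=(u_j)_{j\ge1}$ of nonnegative functions on $H$ with $\|u_j\|_j\le1$. Each $u_j$ takes values in $[0,1]$, and $K$ is convex and compact in the product topology. Define
$$\ell_u(h)=\sum_{j\ge1}2^{-j}\ln\frac1{u_j(h)}\in[0,\infty],\qquad G(U)=\min_{u\in K}\max_{h\in U}\ell_u(h).$$
The map $u\mapsto\ell_u(h)$ is convex and lower semicontinuous, so the minimum is attained. Clearly $G$ is nonnegative and monotone. The choice $u_j=\lambda_j^{-\dim U}\mathbf 1_U$ gives
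$$G(U)\le\dim(U)\sum_j2^{-j}\ln\lambda_j=2\dim(U)\ln(2m).$$

*The distribution $Q_U$.* Consider the vectors in $\mathbb R^U$ that dominate $\ell_{u'}$ on $U$ for some $u'\in K$. They form a nonempty convex set. This set is disjoint from the open convex set of vectors whose coordinates are all below $G(U)$. The latter set is unbounded below in every coordinate, so a separating functional can be normalized to a distribution $Q_U$. If $u$ attains $G(U)$, we obtain
$$\mathbb E_{Q_U}\ell_{u'}\ \ge\ G(U)\ \ge\ \mathbb E_{Q_U}\ell_u\qquad\text{for all }u'\in K.\tag{3}$$

*The decrease of $G$.* Fix $j$ and put $a=\|u_j\mathbf 1_{B^c}\|_j$. For $\tau>0$, replace $u_j$ by
$$\frac{u_j(1+\tau\mathbf 1_{B^c})}{1+\tau a}.$$
The new sequence lies in $K$ by subadditivity, so (3) gives $\ln(1+\tau a)\ge(1-q)\ln(1+\tau)$. Letting $\tau\to0$ yields $a\ge1-q$. By (2) and monotonicity,
$$\|u_j\mathbf 1_B\|_j\le b_j:=\min\{1,q+\epsilon_j\}.$$
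Hence $(u_j\mathbf 1_B/b_j)_j$ belongs to $K$. Evaluating it on $U\cap B$ shows that
$$G(U)-G(U\cap B)\ge\sum_j2^{-j}\ln(1/b_j).$$
Every $b_j$ is at most $q+1/(2m)$, which proves the second bound in (1). For the first, let $p=1-q>0$ and choose $j\ge1$ with $p/2\le2^{-j}\le p$. Then $\epsilon_j\le p/2$, so $b_j\le1-p/2$. The $j$-th term is at least $p^2/4$, and the other terms are nonnegative. ∎

*Discussion:* The pool holds $O(d\log m)$ units of uncertainty. For $k\le m$, a true label of probability below $1/k$ removes about $\log k$ of them. Weighted families of version spaces appear in [8, 15], and $G$ is a multiscale relative of the entropy of a convex corner [16]. What we need here is that one distribution $Q_U$ serves all tests and all scales.

The next theorem places $G$ inside a second covering problem. For $\lambda\ge1$ and $\eta>0$, define
$$\kappa(U)=\lambda^{\dim U}e^{\eta G(U)}.\tag{4}$$

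***Theorem 2:*** Let $\lambda>1$, and let $U$ have a positive coefficient in an optimal cover of some function under the cost (4). If $\dim U_{x,y}<\dim U$, then
$$Q_U(U_{x,y})\le\theta:=\frac2{\sqrt{\eta(\lambda-1)}}.$$
In particular, at every instance at most one label has $Q_U$-probability above $\theta$.

*Proof:* Let $p=Q_U(U_{x,y})$, and assume $p>0$. Both $U_{x,y}$ and $U\setminus U_{x,y}$ are nonempty. The first costs at most $\kappa(U)/\lambda$. By (1), the second costs at most $\kappa(U)e^{-z}$, where $z=\eta p^2/4$.

Replacing $U$ by these two sets gives another cover, so optimality implies $1\le1/\lambda+e^{-z}$. Since $1-e^{-z}\ge z/(1+z)$, we get $z\le1/(\lambda-1)$. This is the claimed bound. ∎

*Discussion:* An optimal cover produces diversity automatically. In each of its sets, all labels except possibly one have small probability, so the true label can win with far less than half of the vote. These sets resemble the excellent sets of Malliaris and Shelah [17], although here no label needs to have a majority.

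***Theorem 3:*** Draw $n$ components independently from $Q_U$ and weight them equally. Suppose $U_{x,y}\ne\emptyset$. Let $f$ be the probability of failure on $(x,y)$, and let $\Delta=G(U)-G(U_{x,y})$.

(a) If $n\ge3$, then $f\le24\Delta$.

(b) Suppose $64\le k\le\min\{\sqrt n,m\}$ and at most one label has probability above $1/(8k)$ at $x$. Then $f\le2\Delta/\ln k$.

*Proof:* Let $q=Q_U(U_{x,y})$ and $p=1-q$. By (1), $p^2\le4\Delta$. A failure requires at least $n/2$ wrong components.

(a) Counting pairs of wrong components gives $f\binom{\lceil n/2\rceil}2\le\binom n2p^2$. Thus $f\le6p^2\le24\Delta$.

(b) If $q<1/k$, then $q+1/(2m)\le3/(2k)\le k^{-1/2}$. By (1), $\Delta\ge\frac12\ln k$, and the claim follows from $f\le1$.

Now let $q\ge1/k$. Every wrong label has probability at most $1/(8k)$. Pack the wrong labels greedily into groups of probability at most $1/(4k)$, with all groups but one having probability at least $1/(8k)$. There are at most $9k$ groups.

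Let $N_y$ be the number of correct votes, and let $N'$ be the number of votes for a group of probability $r$. Since $r\le q/4$ and $n\ge k^2$,
$$\Pr(N'\ge N_y)\le\mathbb E\,2^{N'-N_y}=(1+r-q/2)^n\le e^{-nq/4}\le e^{-k/4}.$$
If $p\ge1/8$, a union bound gives $f\le576\,ke^{-k/4}p^2$. If $p<1/8$, then
$$f\le2^np^{n/2}=(4p)^{n/2}\le64\cdot2^{-n/2}p^2,$$
so the same bound holds. Finally, $576\,ke^{-k/4}\le1/(2\ln k)$ for $k\ge64$. Hence $f\le p^2/(2\ln k)\le2\Delta/\ln k$. ∎

*Discussion:* Every failure, including one caused by sampling, is paid for by a decrease of $G$. No error accumulates with the length of the stream. The use of $p^2$ parallels the batch analysis of [11].

Algorithm 1 combines these results with the multiplicative update of Littlestone and Warmuth [18].

**Algorithm 1: Voting from an optimal cover** (input: $n\ge3$ and $0<\varepsilon\le1$)

1. Set $\delta=\varepsilon/4$ and $k=\min\{\sqrt n,e^{\sqrt{\ln m}}\}$.
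2. If $k\ge64$, set $(\gamma,\lambda)=(2/\ln k,\ k^4)$. Otherwise set $(\gamma,\lambda)=(24,1)$.
3. Use the cost (4) with $\eta=\gamma\ln(1/\delta)$, and set $v_1=\mathbf 1_H$.
4. In round $t$:
   - Find an optimal cover $c_t$ of $v_t$, using a fixed rule to choose among optima.
   - Draw one set $U$ with probability $c_t(U)\kappa(U)/\|v_t\|_\kappa$.
   - Draw $n$ components independently from $Q_U$ and weight them equally.
   - After seeing $(x_t,y_t)$, obtain $v_{t+1}$ by multiplying $v_t(h)$ by $1-\delta$ whenever $h(x_t)\ne y_t$.

***Theorem 4:*** There is an absolute constant $C$ such that the following holds. Let $H$ be any pool of dimension at most $d$, where $d\ge1$. For $n\ge3$ and $0<\varepsilon\le1$, some algorithm with $n$ equally weighted components satisfies, on every stream,
$$\mathbb E[\text{mistakes}]\le(1+\varepsilon)\,\mathrm{OPT}+C\,\frac{\ln(4/\varepsilon)}{\varepsilon}\,d\,\varphi(n,m).$$
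For finite pools, Algorithm 1 achieves this bound.

*Proof:* Let $H$ be finite. Fix a round and put $B=H_{x_t,y_t}$. For a set $U$ with $c_t(U)>0$, let $f_U$ be the failure probability given $U$.

If $k\ge64$, then $k\le m$ and $\eta\ge1/\ln k$. The threshold in Theorem 2 then satisfies
$$\theta^2\le\frac{4\ln k}{k^4-1}\le\frac1{64k^2},$$
so Theorem 3(b) applies. If $k<64$, we use Theorem 3(a). In both cases, $f_U\le\gamma\,(G(U)-G(U\cap B))$ whenever $U\cap B\ne\emptyset$. By (4) and convexity,
$$\frac{\kappa(U\cap B)}{\kappa(U)}\le\delta^{f_U}\le1-(1-\delta)f_U.$$
This also holds when $U\cap B$ is empty.

Let $e_t$ be the overall failure probability in round $t$. Intersecting the sets of $c_t$ with $B$ gives
$$\|v_t\mathbf 1_B\|_\kappa\le\|v_t\|_\kappa\,(1-(1-\delta)e_t).$$
Since $v_{t+1}=(1-\delta)v_t+\delta v_t\mathbf 1_B$, it follows that
$$\|v_{t+1}\|_\kappa\le\|v_t\|_\kappa\,(1-\delta(1-\delta)e_t).$$
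We also have $\|v_1\|_\kappa\le\kappa(H)$ and $\|v_{T+1}\|_\kappa\ge(1-\delta)^{\mathrm{OPT}}$. Taking logarithms and using $-\ln(1-\delta)\le\delta/(1-\delta)$, we obtain
$$\sum_te_t\le\frac{\mathrm{OPT}}{(1-\delta)^2}+\frac{\ln\kappa(H)}{\delta(1-\delta)}\le(1+\varepsilon)\mathrm{OPT}+\frac6\varepsilon\ln\kappa(H).$$

By Theorem 1,
$$\ln\kappa(H)\le d\ln\lambda+4\gamma d\ln(1/\delta)\ln m.$$
The choice of $k$ gives $\ln k\le\varphi$ and $\ln m/\ln k\le2\varphi$. If $k\ge64$, the right side is therefore at most $20d\varphi\ln(1/\delta)$. If $k<64$, then $\ln m\le9\varphi$, and it is at most $864d\varphi\ln(1/\delta)$. This proves the finite case.

*Infinite pools.* For $E\in H^n$, let $f_E:X\times Y\to\{0,1\}$ indicate where the equally weighted ensemble $E$ fails. Let $F$ be the set of these functions.

Grothendieck's criterion [19] states that a bounded set $F\subseteq\ell^\infty(Z)$ is relatively weakly compact if
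$$\lim_i\lim_jf_i(z_j)=\lim_j\lim_if_i(z_j)$$
for all sequences $f_i\in F$ and $z_j\in Z$ for which both sides exist. Its connection with stable relations is explained in [20].

To check the criterion, take sequences $E_i$ and $(x_j,y_j)$. Since $Y$ is finite, we can pass to subsequences on which $y_j$ is constant and the vote in each of the $n$ positions has both iterated limits. Suppose the limits in some position are different labels $a$ and $b$. Interleaving further subsequences gives classifiers $h_i$ with $h_i(x_j)=a$ for $i\le j$ and $h_i(x_j)=b$ for $i>j$. Binary search then shows that $\dim H=\infty$, a contradiction. So the limits agree in every position, and hence for $f_{E_i}$.

By Krein's theorem, the norm-closed convex hull of a relatively weakly compact set is weakly compact. The norm-closed convex hull of $F$ is therefore closed under pointwise limits.

For each history and each finite nonempty $H_0\subseteq H$, Algorithm 1 on $H_0$ has a failure-probability function in the convex hull of $F$. Take pointwise limits along one ultrafilter containing every set $\{H_0:h\in H_0\}$. The limits obey the finite-pool bound on each stream, because the subpools containing a best classifier for that stream form a set in the ultrafilter. In round $t$, use a finite mixture of ensembles whose failure function is uniformly within $2^{-t}$ of the limit. This adds at most one expected mistake. ∎

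*Discussion:* Making the wrong labels rare costs about $d\log k$ mistakes. After that, rare true labels cost about $d\log m/\log k$. The ensemble size permits $k\le\sqrt n$, and the two costs balance at $\log k=\sqrt{\log m}$.

The same tools apply to ensembles chosen without randomness.

***Theorem 5:*** Let $H$ be finite with dimension at most $d$, where $d\ge1$, and consider realizable streams.

(a) If $n\ge6m2^d$, some deterministic algorithm has a mistake bound depending only on $m$ and $d$.

(b) If $m\ge64$ and the size is unrestricted, some deterministic algorithm makes $O(d\ln m/\ln\ln m)$ mistakes.

*Proof:* Let $V$ be the set of classifiers consistent with the past.

(a) We may take $n=6m2^d$, giving any further components weight zero. Put $N=n^2$, $\nu=2^{d+1}$ and $r=2\nu+3$. Then $n\ge mr$.

Call $(x,y)$ *clear* if $Q_V(V_{x,y})\ge1-1/(2N)$. Call an $r$-tuple of classifiers *bad* if, for some clear $(x,y)$, all its members give $x$ the same label $y'\ne y$. Let $\pi$ be the probability that $r$ independent draws from $Q_V$ are bad. We bound $\pi$ by the sampling method of Clarkson and Shor [21].

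Draw $g_1,\dots,g_N$ independently from $Q_V$. Call $S\subseteq[N]$ *isolated* if, for some $x$ and some $y\ne y'$, we have $g_i(x)=y'$ on $S$ and $g_i(x)=y$ off $S$. Each $r$-subset is isolated with probability at least $\pi/2$. Indeed, once it is bad and a witnessing clear pair is fixed, all other draws vote for that pair's label with probability at least $1/2$.

For fixed $y$ and $y'$, the isolated sets cannot shatter $\nu$ indices, since repeatedly halving those classifiers would give dimension $d+1$. Sauer's lemma therefore allows at most $N^\nu$ such sets. Thus $\binom Nr\pi/2\le m^2N^\nu$, and
$$\binom nr\pi\le2m^2N^\nu(n/N)^r=2m^2/n^3<1.$$

Some list of $n$ classifiers therefore has no bad $r$-subset. Use it with equal weights. On a clear pair, each wrong label gets fewer than $r$ votes, so the true label gets at least $r$ and wins. On any other pair, (1) shows that $G(V)$ decreases by at least $1/(16N^2)$. There are at most $32n^4d\ln(2m)$ mistakes.

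(b) Let $k=\max\{64,\sqrt{\ln m}\}$, so that $k\le m$. Use (4) with $\lambda=k^5$ and $\eta=1/(k\ln k)$. Then $\theta\le1/(8k)$. Take an optimal cover $c$ of $\mathbf 1_V$, put $P(U)=c(U)\kappa(U)/\|\mathbf 1_V\|_\kappa$, and vote with the weights $\sum_UP(U)Q_U$.

Suppose the vote fails on $(x,y)$. There are two cases.

- The sets with $Q_U(U_{x,y})<1/k$ have $P$-mass at least $1/2$. By (1), each has $\kappa(U_{x,y})/\kappa(U)\le e^{-1/(2k)}\le1-1/(4k)$.
- Otherwise $y$ has weight at least $1/(2k)$, and so does some $y'\ne y$. By Theorem 2, the sets with $\dim U_{x,y'}=\dim U$ have $P$-mass at least $3/(8k)$. Each has $\dim U_{x,y}<\dim U$, so $\kappa(U_{x,y})/\kappa(U)\le1/2$.

In both cases, $\|\mathbf 1_V\|_\kappa$ is multiplied by at most $1-1/(8k)$. This quantity never increases and stays at least 1. The number of mistakes is thus at most
$$8k\ln\kappa(H)\le40dk\ln k+\frac{16d\ln(2m)}{\ln k}=O\left(\frac{d\ln m}{\ln\ln m}\right).\qquad∎$$

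## 4 Worst-Case Data Streams

### 4.1 Setup

We establish tightness by analyzing three synthetic pools. Sparse adapts the Cantor classes of [7, 13, 14], in which a label can reveal the identity of a classifier. Nested adds a second level, at which many classifiers share a wrong label. Blocked is designed for deterministic algorithms. Each pool has an integer parameter $s\ge1$ and a special label $*$.

**Sparse.** The classifiers are indexed by $a\in[2n]^s$, and the instances are $(i,u)\in[s]\times[2n]$. Set $h_a(i,u)=*$ if $a_i=u$, and $h_a(i,u)=a$ otherwise.

**Nested.** The classifiers are indexed by $a\in\{0,1\}^s$ and $b\in[2^{s+1}]^s$. For $(i,u,v)\in[s]\times\{0,1\}\times[2^{s+1}]$, set
$$h_{a,b}(i,u,v)=\begin{cases}a&\text{if }a_i\ne u,\\(a,b)&\text{if }a_i=u\text{ and }b_i\ne v,\\ *&\text{if }a_i=u\text{ and }b_i=v.\end{cases}$$

**Blocked.** An instance is a sequence $z=((c_1,u_1),\dots,(c_t,u_t))$ with $1\le t\le s$, distinct colors $c_i\in[s+1]$, and $u_i\in[s+2]$. A classifier $h$ is such a sequence of length $s$, so it omits exactly one color $c(h)$. Set $h(z)=*$ if $z$ is a prefix of $h$, and $h(z)=\diamond$ if the last color of $z$ is $c(h)$. Otherwise $h(z)$ is a label unique to $h$.

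To bound the dimensions, predict $*$ until the first mistake.

- In Sparse, that mistake identifies the target.
- In Nested, it reveals $a$. Then predict $a$ when $a_i\ne u$ and $*$ otherwise. A second mistake identifies the target.
- In Blocked, it reveals $c(h)$. Then predict $\diamond$ on that color and $*$ otherwise. Again a second mistake identifies the target.

**Table 2: Pool specifications**

| Pool | Dimension at most | Labels at most | Mistakes forced in Section 4.2 |
|---|---|---|---|
| Sparse | 1 | $(2n)^s+1$ | $s/2$ in expectation, at size $n$ |
| Nested | 2 | $2^{(s+1)^2}$ | $s/4$ in expectation, at any size |
| Blocked | 2 | $(s+2)^{2s}$ | $s$, for deterministic votes of any size |

We also combine copies of a pool. The copies use disjoint instance sets and a common label set, and a classifier chooses one member of each copy. Running the predictors above separately shows that the dimension is at most the sum of the dimensions. On each copy, an ensemble restricts to an ensemble from the original pool. Presenting the copies in turn therefore adds the forced mistakes.

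### 4.2 Results

***Theorem 6 (size–accuracy law):*** There is an absolute constant $C'$ such that, for all $n\ge3$, $m\ge2$ and $d\ge2$,
$$\frac1{24}\,d\,\varphi(n,m)\le M(n,m,d)\le C'\,d\,\varphi(n,m).$$
For $n\le2$, $M(n,m,d)=\infty$.

*Proof:* The upper bound is Theorem 4 with $\varepsilon=1$. For the lower bound, write $M=M(n,m,d)$. We use random realizable streams, and averaging then gives a fixed hard stream for each algorithm.

In Sparse, choose $a$ uniformly and present $(i,a_i)$ with label $*$, for $i=1,\dots,s$. In round $i$, the ensemble is independent of $a_i$. Its components vote $*$ for at most $n$ of the $2n$ possible values of $a_i$. It therefore errs with probability at least $1/2$.

In Nested, choose $(a,b)$ uniformly and present $(i,a_i,b_i)$ with label $*$, for $i=1,\dots,s$. Condition on the ensemble in round $i$, which is independent of $(a_i,b_i)$. Group its components by their first index. Some group, with index $a^\circ$, has total weight at least $2^{-s}$.

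With probability $1/2$ we have $a_i\ne a_i^\circ$, and this whole group votes for the wrong label $a^\circ$. Given $a_i$, the weights of $*$ over the $2^{s+1}$ possible values of $b_i$ sum to at most 1. At least half of them are therefore strictly below $2^{-s}$. The ensemble errs with probability at least $1/4$.

Let $s_1$ and $s_2$ be the largest nonnegative integers with $(2n)^{s_1}+1\le m$ and $2^{(s_2+1)^2}\le m$. Using $d$ copies of Sparse, or $\lfloor d/2\rfloor\ge d/3$ copies of Nested, gives
$$M\ge ds_1/2,\qquad M\ge ds_2/12.$$
Random binary labels on $d$ instances also give $M\ge d/2$. By maximality, $s_1+1\ge\ln m/(2\ln n)$ and $s_2+2\ge\sqrt{\ln m}$. Hence
$$d\varphi(n,m)\le d(2s_1+s_2+4)\le24M.$$

For $n\le2$, the vote follows the heavier component, or a uniformly chosen one if the weights are equal. It thus acts as one random classifier chosen before $x_t$. We use the familiar pool of singleton indicators on $[N]$ and present only the label 0.

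While $r\ge2$ points remain unseen, consider the law of the next classifier given the stream so far. If the singleton of an unseen point has probability at least $1/(2r)$, present that point. Otherwise the singleton of some seen point has probability at least $1/(2N)$, and we present it. Every prefix is realizable. Either the second case occurs infinitely often and the expected mistakes are unbounded, or they reach $\sum_{r=2}^N1/(2r)$. Since $N$ is arbitrary, $M=\infty$. ∎

*Discussion:* Three components give $\Theta(d\log m)$ mistakes. The bound then falls in proportion to $1/\log n$ until it reaches $\Theta(d\sqrt{\log m})$. Coming within a fixed factor of this floor requires $\log n=\Omega(\sqrt{\log m})$, and $n=\lceil e^{\sqrt{\ln m}}\rceil$ suffices for an absolute constant factor. The ideal size thus grows faster than every power of $\log m$ and more slowly than every positive power of $m$.

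The floor does not depend on an adversarial order. Drawing $i$ uniformly in Nested gives independent, identically distributed examples. After at most $s/2$ of them, a test index is new with probability at least $1/2$. Every weighted vote then has expected error at least $1/8$, although an unrestricted predictor makes at most two mistakes on the entire stream.

***Theorem 7:*** Consider deterministic algorithms on realizable streams.

(a) If $d\ge1$ and $n\le(m-1)(2^d-1)$, there are finite pools of dimension at most $d$ that force arbitrarily many mistakes.

(b) If $d\ge2$ and $m\ge64$, some finite pool of dimension at most $d$ forces $\Omega(d\ln m/\ln\ln m)$ mistakes at every ensemble size.

*Proof:* (a) The instances are all maps $x:[N]\to\{0,\dots,m-1\}$ that take each nonzero value at most $2^d-1$ times. The classifiers are $h_i(x)=x(i)$. Of any two labels, one is nonzero. Fewer than $2^d$ classifiers give that label at a given instance, so they have dimension at most $d-1$. Hence the pool has dimension at most $d$.

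Given an ensemble, present an instance that is nonzero exactly on its components, with true label 0. The assumption on $n$ makes this possible, and every component is wrong. Each round eliminates at most $n$ classifiers, so the stream stays realizable for $\lfloor(N-1)/n\rfloor$ rounds.

(b) Use Blocked, starting from the empty sequence $z$. Let $w$ be the current total weight of the components that extend $z$. Some color $c$ not used by $z$ is omitted by components of total weight at least $w/(s+1)$. Among the $s+2$ extensions of $z$ by a pair $(c,u)$, some $z'$ is a prefix of components of total weight at most $w/(s+2)$.

Present $z'$ with label $*$. If $w>0$, then $\diamond$ outweighs $*$. If $w=0$, then $*$ has no weight. The ensemble errs in both cases. Continuing from $z'$ forces $s$ mistakes, and the final sequence is a consistent classifier. Take the largest $s$ with $(s+2)^{2s}\le m$, which is $\Omega(\ln m/\ln\ln m)$, and use $\lfloor d/2\rfloor$ copies. ∎

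*Discussion:* Theorems 5 and 7 place the critical deterministic size between $m2^d/4$ and $6m2^d$. For $d=1$, at least $m$ components are necessary and $12m$ suffice. This gives a worst-case justification for a size proportional to the number of labels, as proposed in [3]. Randomization reduces both the required size and the attainable number of mistakes.

## 5 Conclusion & Future Work

We determined, up to absolute constants, how the optimal mistake bound of an online voting ensemble depends on its size, the number of class labels and the dimension of its pool. Small ensembles can miss the true label, which costs $d\log m/\log n$ mistakes. Ensembles of every size can outvote it, which costs $d\sqrt{\log m}$. These two effects account for the entire worst-case bound.

The law is a worst-case statement, and a particular dataset may need fewer components. Algorithm 1 solves large covering programs, and we make no claim of computational efficiency. It remains open to find efficient versions for practical base learners, to determine the effect of negative weights, and to decide whether the same upper bound holds in batch learning with the Daniely–Shalev-Shwartz dimension in place of $d$.
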